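# Conditioning rules as averages of belief revisions

Claude

*Autonomous unpublished manuscript*

## Abstract

Few confidence measures yield a deductively closed set of accepted beliefs in every context. This paper asks which methods of conditioning agree with belief revision on average. A conditioning rule is called coherent with a class of revision policies if, for each prior, one random policy of the class accepts $A$ in context $C$ with probability $Bel(A\mid C)$, simultaneously for all $A$ and $C$. We consider belief functions on finite sets, and rules that extend Bayes' rule and compute $Bel(A\mid C)$ by a fixed formula from the prior coarsened to $\{A\cap C,\ C\setminus A,\ \bar C\}$. No continuity is assumed. Among these rules, Dempster's is the only one coherent with AGM revision, or even with revision by partial orders on states. We also determine all those coherent with context-tolerant acceptance functions, and all those coherent with preferential inference. The latter are the mixtures of explicit "quota rules", and range from Dempster's rule to that of Fagin and Halpern. Lastly, conditioning positive possibility distributions by a continuous triangular norm is coherent with AGM revision exactly when the norm is a copula.

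## 1 INTRODUCTION

In the theory of Alchourrón, Gärdenfors and Makinson (1985), new information turns one deductively closed belief set into another. In numerical theories it is absorbed by conditioning. To connect the two, Dubois and Prade (1995) say that a confidence measure $g$ accepts $A$ in context $C$ when $g(A\cap C)>g(\bar A\cap C)$. They call $g$ a context-tolerant acceptance function if the accepted propositions always form a belief set. They conclude by asking which uncertainty theories are coherent with the revision of belief sets, and suspect that little lies beyond possibility measures.

Later work supports this suspicion. Context-tolerant acceptance obeys the preferential logic of Kraus, Lehmann and Magidor (1990), and only very special probabilities and belief functions qualify (Dubois, Fargier and Prade, 1998, 2004; see also Friedman and Halpern, 2001). Ordinary belief functions are thus left out, and these results give no guidance among the rival ways of conditioning them.

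There is however a second link with logic. A belief function is a probability distribution over belief sets, namely over its focal sets. Is its conditioning a probability distribution over *revisions*? The requirement is strong, because the revision policy must be drawn before the context is known. We answer this question for rules that are given by a fixed formula and extend Bayes' rule. Put

$$u=Bel(A\cap C),\qquad w=Pl(C\setminus A),\qquad z=Bel(\bar C),\qquad v=1-u-w-z.\tag{1}$$

The coherent rules are exactly those of the form $Bel(A\mid C)=1-wR(v,z)$, with $R$ as follows.

| Class of policies | Possible functions $R(v,z)$ |
|---|---|
| AGM revisions, or partial orders on states | $\dfrac1{1-z}$ (Dempster's rule) |
| Context-tolerant acceptance functions | $\dfrac1{1-z}+v\sum_{t\ge1}\lambda_tz^{t-1}$, with $\lambda_t\ge0$ and $\lambda_t+\lambda_{t+1}\le1$ |
| Preferential inference | Mixtures of the series $R_q$ of Section 4.1. The largest is $\dfrac1{1-v-z}$ (the Fagin–Halpern rule). |

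The main step is a combinatorial theorem (Proposition 4). When states are independently deleted, kept inside $A$ or kept outside $A$, any preferential policy accepts $A$ as often as a mixture of stopping rules that only count.

Conditioning rules have been compared through decision axioms (Gilboa and Schmeidler, 1993) and through dilation and sure loss (Gong and Meng, 2021). Ma, Liu, Dubois and Prade (2011) connect Jeffrey's rule, Dempster's rule and AGM revision by a revision operation on mass functions. Fagin and Halpern (1991) and Jaffray (1992) proved that the Fagin–Halpern rule returns a belief function in each separate context. Our concern is whether the results for different contexts can be realized together.

This requirement is borrowed from random choice theory. There, Bayes' rule is known to be an average of linear orders (Block and Marschak, 1960), and tests exist for a given system of choice probabilities (Falmagne, 1978; Barberà and Pattanaik, 1986). That Dempster's rule is an average of rankings can be read off the series representation of Molchanov and Strokorb (2016, Corollary 4.5), which uses an independent sequence of focal sets. We use the same device and claim no novelty for that fact. The contribution is the uniqueness of Dempster's rule and the classifications.

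Section 2 defines coherence, and Section 3 derives its first consequences. Section 4 gives examples and proves the three lines of the table. Section 5 treats the conditioning rules of possibility theory.

## 2 CONFIDENCE AS PROBABILITY OF ACCEPTANCE

Throughout, $\Omega$ is a finite set of states. A *policy* assigns to each nonempty context $C\subseteq\Omega$ a nonempty kernel $K(C)\subseteq C$. It accepts $A$ in context $C$ when $K(C)\subseteq A$. It is *preferential* if, whenever $\emptyset\ne B\subseteq C$,

- (P1) $K(C)\cap B\subseteq K(B)$;
- (P2) if $K(C)\subseteq B$, then $K(B)=K(C)$.

This is consistency-preserving preferential inference written in terms of models. In choice theory it is path independence (Plott, 1973). We use three subclasses.

An *order policy* selects the undominated states of $C$ for a strict partial order on $\Omega$.

An *AGM policy* selects the best states of $C$ for a complete preorder. These are the AGM revisions of consistent belief sets (Katsuno and Mendelzon, 1991).

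An *acceptance policy* is one for which there is a monotonic $g:2^\Omega\to[0,1]$, with $g(\Omega)=1$ and vanishing only at $\emptyset$, such that
$$K(C)\subseteq A\iff g(A\cap C)>g(C\setminus A).$$
Such a $g$ is a context-tolerant acceptance function. Positivity loses nothing: raising the zero values on nonempty sets to a small constant preserves context tolerance, and changes no belief set in a context with $g(C)>0$. Taking $A=C\setminus\{\omega\}$ gives

$$\omega\in K(C)\iff g(\{\omega\})\ge g(C\setminus\{\omega\})\qquad(\omega\in C).\tag{2}$$

This yields (P1). If $K(C)\subseteq B\subseteq C$, then $g(K(C))>g(B\setminus K(C))$, and (P2) follows. Every AGM policy is an acceptance policy, with $g$ a possibility measure.

Now let $m$ be a probability distribution on the nonempty subsets of $\Omega$, with $Bel(A)=\sum_{Y\subseteq A}m(Y)$ and $Pl(A)=1-Bel(\bar A)$. Given $A$ and $C$, colour the states of $A\cap C$ with $a$, those of $C\setminus A$ with $b$, and those of $\bar C$ with $c$. The *type* of a focal set is its set of colours, one of $a,b,c,ab,ac,bc,abc$. The *profile* $\mu$ lists the total masses of the seven types. In (1), $u,v,z$ are the masses of the types $a,ac,c$, and $w$ is the mass of the four types containing $b$.

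A *conditioning rule* is a $[0,1]$-valued function $F$ of the profile, defined when $Bel(C)>0$. It sets $Bel(A\mid C)=F(\mu)$. The same formula serves on all frames, and whether a colour is absent or merely carries no mass. The rule is *Bayesian* if it gives $P(A\mid C)$ when $Bel$ is a probability $P$. The rules of Dempster (1967) and of Fagin and Halpern (1991), and the geometric rule (Suppes and Zanotti, 1977), are Bayesian. They are respectively
$$1-\frac w{1-z},\qquad \frac u{u+w}=1-\frac w{1-v-z},\qquad \frac{Bel(A\cap C)}{Bel(C)}.$$

**Definition:** A rule is *coherent* with a class of policies if, for every $\Omega$ and $m$, there is a random policy $K$ in the class such that
$$Bel(A\mid C)=\Pr[K(C)\subseteq A]\quad\text{for all }A\text{ and all }C\text{ with }Bel(C)>0.$$

We then say that $K$ *represents* the rule. Its law may depend on $m$ in any way, but not on $A$ or $C$.

## 3 GENERAL PROPERTIES OF COHERENT RULES

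Coherence first forces a rule to treat alike all the focal sets that contain a counterexample to $A$ in $C$.

**Proposition 1:** Let $F$ be coherent with preferential policies. Then $F=1$ when $w=0$. When $w>0$, $F$ is a function $f(u,v,z)$. This function does not decrease when mass is moved to the right in the list $w,z,v,u$.

Proof:
> A profile with $w=0$ can be realized with $A=C$, so $F=1$ there.
>
> Let $(A,B)$ and $(A',B')$ be pairs of disjoint sets with $A\subseteq A'$ and $B'\subseteq B$. A preferential policy satisfies
> $$K(A\cup B)\subseteq A\ \Rightarrow\ K(A'\cup B')\subseteq A'.\tag{3}$$
> Indeed $K(A\cup B')\subseteq A$ by (P2), and then $K(A'\cup B')$ misses $B'$ by (P1).
>
> Order the colours by $b<c<a$. For types, write $\sigma\sqsubseteq\sigma'$ if $\min\sigma\le\min\sigma'$ and $\max\sigma\le\max\sigma'$. Take as states the six pairs of colours $(s,s')$ with $s\le s'$. The two coordinates define two colourings, related as in (3). If $\sigma\sqsubseteq\sigma'$, the set $\{(s,s')\in\sigma\times\sigma':s\le s'\}$ has type $\sigma$ in the first colouring and type $\sigma'$ in the second. Using such sets as focal sets, (3) shows that transfers of mass along $\sqsubseteq$ cannot decrease $F$, provided both profiles are in its domain.
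>
> Let $w>0$. Let $\mu^b$ and $\mu^{ab}$ be obtained from $\mu$ by putting the whole mass $w$ on type $b$ and on type $ab$ respectively. Every type $\sigma$ containing $b$ satisfies $b\sqsubseteq\sigma\sqsubseteq ab$. Hence $F(\mu^b)\le F(\mu)\le F(\mu^{ab})$.
>
> Now give masses $u,v,z,w$ to $\{\alpha\},\{\alpha,\gamma\},\{\gamma\},\{\beta_0,\beta_1,\beta_2\}$. Let $C=\{\alpha,\beta_0,\beta_1,\beta_2\}$ and $A_i=\{\alpha,\beta_i\}$. For any random kernel $K=K(C)$,
> $$\Pr[K\subseteq A_1]+\Pr[K\subseteq A_2]\le\Pr[K\subseteq A_1\cup A_2]+\Pr[K\subseteq A_1\cap A_2].$$
> The first three terms equal $F(\mu^{ab})$ and the last equals $F(\mu^b)$. So $F(\mu^{ab})\le F(\mu^b)$, and $F$ depends only on $u,v,z$. Monotonicity follows from $b\sqsubseteq c\sqsubseteq ac\sqsubseteq a$. ∎

This already excludes the geometric rule, which distinguishes type $b$ from type $bc$. For a Bayesian rule, Proposition 1 gives

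$$f(u,0,z)=\frac u{1-z}.\tag{4}$$

Let $\Delta=\{(v,z):v,z\ge0,\ v+z<1\}$ and put $G(v,z)=f(0,v,z)$ on $\Delta$. The function $G$ is nondecreasing in both variables. In the Bayesian case it determines the whole rule.

**Proposition 2:** If $F$ is Bayesian and coherent with preferential policies, then
$$F=1-w\,\frac{1-G(v,z)}{1-v-z}.$$

Proof:
> The case $w=0$ is clear. Give masses $u_1,u_2,v,z,w$ to $\{1\},\{2\},\{\alpha,\gamma\},\{\gamma\},\{\beta\}$, with $u_1,u_2,w>0$. Let $C=\{1,2,\alpha,\beta\}$. By inclusion–exclusion,
> $$f(u_1+u_2,v,z)-f(u_1,v,z)-f(u_2,v,z)+f(0,v,z)=\Pr[\{1,2\}\subseteq K(C)\subseteq\{1,2,\alpha\}].$$
> By (P1), this event implies $K(\{1,2\})=\{1,2\}$. The latter has probability zero, since by (4) the probabilities of the kernels $\{1\}$ and $\{2\}$ add up to one.
>
> Thus $u\mapsto f(u,v,z)-G(v,z)$ is additive and nondecreasing on $[0,1-v-z)$, hence linear. Moreover $f(u,v,z)\ge f(u,0,v+z)=u/(1-v-z)$, so $f$ tends to 1 at the right end of the interval. This determines the slope and gives the formula. ∎

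## 4 CONDITIONING RULES DEFINING A RANDOM REVISION

### 4.1 EXAMPLES OF COHERENT RULES

A *quota* is a sequence $q=(q_1,q_2,\dots)$ with values in $\{1,2,\dots,\infty\}$. Draw focal sets $Y_1,Y_2,\dots$ independently from $m$, once and for all. For a context $C$, let $\tau(C)$ be the first $t$ such that

$$Y_t\subseteq C,\quad\text{or at least }q_t\text{ of the sets }Y_1,\dots,Y_t\text{ meet }C.$$

Define

$$K(C)=C\cap(Y_1\cup\dots\cup Y_{\tau(C)}),\tag{5}$$

with $K(C)=C$ if $\tau(C)=\infty$. The agent reads reports until one entails the context or enough are compatible with it. She then retains every state of $C$ allowed by a report that she has read.

To compute the resulting rule, give a word in the letters $\mathsf V,\mathsf Z$ the weight $v^{\#\mathsf V}z^{\#\mathsf Z}$. Call the word *open* if, for each $t\ge1$ up to its length, its first $t$ letters include fewer than $q_t$ letters $\mathsf V$. The empty word is open. Call a word *final* if it is not open but all its proper prefixes are. Let $R_q(v,z)$ and $G_q(v,z)$ be the total weights of the open and of the final words. Appending one letter to the open words gives $1+(v+z)R_q=R_q+G_q$, that is,

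$$1-G_q=(1-v-z)R_q\quad\text{on }\Delta.\tag{6}$$

If letters $\mathsf V,\mathsf Z,\mathsf W$ are drawn independently with probabilities $v,z,1-v-z$, then $G_q$ is the probability that the quota is reached before any $\mathsf W$ appears.

**Proposition 3:** The policy (5) is preferential, and it represents the Bayesian rule $F=1-wR_q(v,z)$.

Proof:
> Kernels are nonempty because $q_t\ge1$. If $B\subseteq C$ then $\tau(B)\ge\tau(C)$, which gives (P1). Suppose also $K(C)\subseteq B$. If $\tau(C)=\infty$ then $B=C$. Otherwise $Y_t\cap B=Y_t\cap C$ for all $t\le\tau(C)$, so the stopping times and the kernels coincide. This is (P2).
>
> Let $Bel(C)>0$. Then $v+z<1$, and $\tau(C)$ is almost surely finite. The proposition $A$ fails to be accepted exactly when one of the sets read meets $C\setminus A$. The first such set is $Y_t$ exactly when $Y_t$ meets $C\setminus A$ and the earlier sets have types $ac$ or $c$ and, written as $\mathsf V$ or $\mathsf Z$, spell an open word. Summing over $t$ gives $wR_q$. For a probability, $v=0$ and $R_q=1/(1-z)$, which is Bayes' rule. ∎

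We call these the *quota rules*. The quota $q\equiv1$ gives Dempster's rule, and $q\equiv\infty$ gives the Fagin–Halpern rule.

### 4.2 RULES WHICH ARE COHERENT WITH PREFERENTIAL INFERENCE

A general preferential policy need not inspect states in a fixed order. Which states enter its kernel may depend intricately on which others have been excluded. The next result shows that this freedom disappears on average.

Let $K$ be a preferential policy on a set containing $\{0,1,\dots,N\}$, and let $[N]=\{1,\dots,N\}$. For $X\subseteq[N]$ put $C_X=\{0,\dots,N\}\setminus X$. Label the states of $[N]$ independently $\mathsf V,\mathsf Z,\mathsf W$ with probabilities $v,z,1-v-z$. Let $V$ and $Z$ be the sets of states labelled $\mathsf V$ and $\mathsf Z$, and define
$$\rho_K(v,z)=\Pr[K(C_Z)\subseteq V].$$

**Proposition 4:** For every preferential policy $K$ there is a random quota $q$ such that $\rho_K=\mathbb E\,G_q$ on the whole of $\Delta$.

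The proof maintains a random chain of sets, with one set of each relevant size. The way the chain is extended comes from the product theorem for normalized matching (Hsieh and Kleitman, 1973; Harper, 1974).

Proof:
> Call $i\in\{0,\dots,N\}$ *visible from* $X$ if $i\in K(C_X\cup\{i\})$, and let $\mathrm{vis}(X)$ be the set of such $i$. By (P1), $\mathrm{vis}(X)$ increases with $X$. Also $K(C_X)=\mathrm{vis}(X)\setminus X$.
>
> For $X\subseteq Q\subseteq[N]$, let $h(X,Q)$ be the probability of $K(C_Z)\subseteq V$ when $X$ is labelled $\mathsf Z$, $Q\setminus X$ is labelled $\mathsf V$, and the other labels are random.
>
> *The invariant.* We construct $q$ by random choices that do not depend on $(v,z)$. At stage $t$, the values $q_1,\dots,q_t$ are fixed. Let $n_k$ count the open words of length $t$ with $k$ letters $\mathsf Z$. We maintain an integer $\ell$ and sets $X_k$, $Q$ such that:
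>
> i) $n_k>0$ exactly for $\ell\le k\le t$, and $(n_k)$ is log-concave;
>
> ii) $X_\ell\subset X_{\ell+1}\subset\dots\subset X_t=Q\subseteq[N]$, with $|X_k|=k$;
>
> iii) $Q$ is a proper subset of $\mathrm{vis}(X_\ell)$.
>
> Define
> $$M_t=(\text{total weight of the final words of length}\le t)+\sum_{k=\ell}^tn_kv^{t-k}z^k\,h(X_k,Q).$$
> At stage 0, take $\ell=0$ and $Q=\emptyset$. The invariant holds and $M_0=\rho_K$.
>
> *Termination.* If $0\in\mathrm{vis}(X_\ell)$, stop and set all later quotas to $\infty$. Then $0\in K(C_Z)$ for every $Z\supseteq X_\ell$, so every $h(X_k,Q)$ vanishes. There are no further final words, so $M_t=G_q$. By iii), this happens at stage $N$ at the latest.
>
> *Extending the chain.* Otherwise choose $e\in\mathrm{vis}(X_\ell)\setminus Q$ and put $Q'=Q\cup\{e\}$. The state $e$ is visible from every $X_k$. If it is labelled $\mathsf W$, it lies in the kernel and not in $V$. Therefore
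> $$h(X_k,Q)=v\,h(X_k,Q')+z\,h(X_k\cup\{e\},Q').\tag{7}$$
> For $\ell\le k\le t+1$ put $n'_k=n_k+n_{k-1}$ and $\theta_k=n_{k-1}/n'_k$. By log-concavity, $\theta_k$ is nondecreasing, from $\theta_\ell=0$ to $\theta_{t+1}=1$. Draw $\xi$ uniformly in $(0,1)$ and set
> $$X'_k=X_k\ \text{ if }\theta_k\le\xi,\qquad X'_k=X_{k-1}\cup\{e\}\ \text{ if }\theta_k>\xi.$$
> Since $\theta_k$ is nondecreasing, these sets form a chain from $X_\ell$ to $Q'$, with $|X'_k|=k$. By (7), the sum in $M_t$ equals the expectation over $\xi$ of
> $$\sum_{k=\ell}^{t+1}n'_kv^{t+1-k}z^k\,h(X'_k,Q').\tag{8}$$
>
> *Choosing the next quota.* Every $\mathrm{vis}(X'_k)$ contains $Q'$. Let $\ell'$ be the least $k$ for which the inclusion is proper. It exists because $\mathrm{vis}(Q')\setminus Q'=K(C_{Q'})$ is nonempty. Set $q_{t+1}=t+2-\ell'$, which is at least 1.
>
> There are $n'_k$ words with $k$ letters $\mathsf Z$ that extend an open word of length $t$ by one letter. With this quota they are final if $k<\ell'$ and open if $k\ge\ell'$. Log-concavity is preserved by convolution with $(1,1)$ and by restriction to an interval. So i)–iii) hold at stage $t+1$, with $\ell'$, $Q'$ and the sets $X'_k$ for $k\ge\ell'$.
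>
> For $k<\ell'$ we have $K(C_{X'_k})=Q'\setminus X'_k$. If $Z\cap Q'=X'_k$, then $C_Z$ lies between this kernel and $C_{X'_k}$, so it has the same kernel by (P2). Hence $h(X'_k,Q')=1$, and the terms of (8) with $k<\ell'$ are exactly the weights of the new final words.
>
> Thus the conditional expectation of $M_{t+1}$ is $M_t$. The process stops within $N$ steps, so $\rho_K=M_0=\mathbb E\,G_q$. ∎

We apply this on the following *test frames*. The $N$-th has states $0,1,\dots,N,1',\dots,N'$. Its focal sets are $S_0=\{0\}$ and $S_i=\{i,i'\}$ for $i\in[N]$, each of mass $1/(N+1)$. We give the set of quotas the product topology, with $n\to\infty$ in each coordinate. It is then compact and metrizable.

**Proposition 5:** Let $F$ be coherent with preferential policies, and let $K_N$ be a random preferential policy representing it on the $N$-th test frame. Let $\mathcal Q$ be a closed set of quotas. Suppose that random quotas $q^N$ in $\mathcal Q$ satisfy $\mathbb E\rho_{K_N}-\mathbb EG_{q^N}\to0$ at every point of $\Delta$. Then $G=\mathbb E\,G_q$ for a random quota $q$ in $\mathcal Q$.

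Proof:
> The context $C_Z$ contains $S_0$, so it has positive belief. For the proposition $V$ in this context, no focal set has type $a$, while $|V|$ have type $ac$ and $|Z|$ have type $c$. Hence
> $$\mathbb E\rho_{K_N}(v,z)=\mathbb E\,G\Big(\frac{|V|}{N+1},\frac{|Z|}{N+1}\Big).\tag{9}$$
> Along a subsequence, $q^N$ converges in law to some $q$ in $\mathcal Q$. The final words of length at most $t$ depend only on $\min(q_s,s+1)$ for $s\le t$, and the longer ones weigh at most $(v+z)^t$ in total. So $G_q(v,z)$ is jointly continuous. Consequently (9) converges along the subsequence to the continuous function $\Gamma=\mathbb EG_q$.
>
> Since $G$ is bounded and nondecreasing, the law of large numbers applied to (9) gives, for small $\varepsilon>0$,
> $$\Gamma\big((1-\varepsilon)v,(1-\varepsilon)z\big)\le G(v,z)\le\Gamma\big((1+\varepsilon)v,(1+\varepsilon)z\big).$$
> This also holds when $v$ or $z$ is zero, since the corresponding set is then empty. Letting $\varepsilon\to0$ gives $G=\Gamma$. ∎

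**Theorem 1:** A Bayesian conditioning rule is coherent with preferential policies if and only if it is a mixture of quota rules:
$$F=1-w\;\mathbb E\,R_q(v,z),$$
where the law of $q$ is the same for all frames, priors and events.

Proof:
> Sufficiency is Proposition 3, with $q$ drawn independently of the $Y_t$. For necessity, apply Proposition 4 to each value of $K_N$. This gives $q^N$ with $\mathbb E\rho_{K_N}=\mathbb EG_{q^N}$. By Proposition 5, $G=\mathbb EG_q$. Proposition 2 and (6) give the formula. ∎

Since $1/(1-z)\le R_q\le1/(1-v-z)$, the Fagin–Halpern rule is the least of these rules and Dempster's rule is the greatest. All of them are given by power series, although no regularity was assumed.

### 4.3 RULES WHICH ARE COHERENT WITH ACCEPTANCE FUNCTIONS

An acceptance function places all events on one linear scale, and this restricts the quota sharply. Call a quota *paired* if its values are 1 or 2 and no two consecutive values are 2.

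**Proposition 6:** If $q$ is paired, (5) is an acceptance policy.

Proof:
> Put $g(\emptyset)=0$ and $g(A)=\frac12(1+1/\tau(A))$ otherwise, with $1/\infty=0$. This function is monotonic and positive on nonempty sets, and $g(\Omega)=1$. It suffices to show, for disjoint nonempty $A$ and $B$, that $K(A\cup B)\subseteq A$ if and only if $\tau(A)<\tau(B)$.
>
> Let $s$ be the first time that $Y_s$ meets $B$, possibly $\infty$. Before time $s$, the reports have the same intersections with $A$ and with $A\cup B$. So $K(A\cup B)\subseteq A$ if and only if $\tau(A)<s$. As $s\le\tau(B)$, it remains to exclude $s\le\tau(A)<\tau(B)$.
>
> In that case $s$ is finite and $q_s=2$. Then $q_{s+1}=1$, so $\tau(B)=s+1$ and $\tau(A)=s$. Since $Y_s\not\subseteq A$, two of $Y_1,\dots,Y_s$ meet $A$, and one of them precedes $Y_s$. But $q_{s-1}=1$, so $\tau(A)\le s-1$, a contradiction. ∎

**Theorem 2:** A Bayesian conditioning rule is coherent with acceptance policies if and only if
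$$F=1-\frac w{1-z}-vw\sum_{t\ge1}\lambda_tz^{t-1}\tag{10}$$
for constants $\lambda_t\ge0$ satisfying $\lambda_t+\lambda_{t+1}\le1$.

Proof:
> For a paired quota, the open words are the words in $\mathsf Z$ alone and the words $\mathsf Z^{t-1}\mathsf V$ with $q_t=2$. A random paired quota therefore gives (10), with $\lambda_t=\Pr[q_t=2]$. Every admissible sequence $(\lambda_t)$ arises in this way. Indeed, draw $\xi$ uniformly in $(0,1)$, and set $q_t=2$ exactly when $t$ is odd and $\xi<\lambda_t$, or $t$ is even and $\xi>1-\lambda_t$. With Proposition 6 this proves sufficiency.
>
> For necessity, let a random acceptance function $g$, with policy $K_N$, represent $F$ on the $N$-th test frame. We construct random paired quotas as required by Proposition 5.
>
> *No three of the states $0,\dots,N$ are tied.* For distinct $i,j$, apply (4) in the contexts $S_i\cup S_j$ and $S_i\cup\{j\}$. The three events $g(S_i)>g(S_j)$, $g(S_j)>g(S_i)$ and $g(S_i)>g(\{j\})$ all have probability $1/2$, and the first is contained in the third. So, almost surely, the numbers $g(S_i)$ are distinct and
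> $$g(S_i)>g(\{j\})\ \Rightarrow\ g(S_i)>g(S_j).\tag{11}$$
> Suppose $g(\{i\})=g(\{j\})=g(\{k\})$, with the indices named so that $g(S_i)>g(S_j)>g(S_k)$. Then $g(S_j)>g(S_k)\ge g(\{i\})$. By (11), $g(S_j)>g(S_i)$, a contradiction.
>
> *On these states the policy is a ranking.* By (2), in any context, every state of the kernel maximizes $g(\{\omega\})$. If the kernel is a singleton $\{\omega\}$, then $g(\{\omega\})>g(C\setminus\{\omega\})$, so $\omega$ is the only maximizer. A context $C\subseteq\{0,\dots,N\}$ has at most two maximizers. Its kernel is therefore exactly the set of maximizers.
>
> Let $r$ be the number of states $i\in[N]$ with $g(\{i\})>g(\{0\})$, and list them in decreasing order of $g$. Put $q^N_t=2$ if the $t$-th and $(t+1)$-th states of the list exist and are tied, and $q^N_t=1$ otherwise. This quota is paired. Read the labels along the list, followed by further independent letters. Unless the first $r$ labels are all $\mathsf Z$, the event $K_N(C_Z)\subseteq V$ holds exactly when the quota is reached before any $\mathsf W$. Hence
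> $$|\rho_{K_N}-G_{q^N}|\le z^r.$$
>
> *The list is long.* At most $r+1$ states $i\in[N]$ satisfy $g(\{i\})\ge g(\{0\})$. An independent uniformly random subset $J$ of $[N]$ avoids them with probability at least $2^{-r-1}$. When it does, (11) gives $g(S_0)>g(S_i)$ for all $i\in J$, so the context $S_0\cup\bigcup_{i\in J}S_i$ has kernel $\{0\}$. Given $J$, this kernel has probability $1/(|J|+1)$, by (4). Therefore
> $$\mathbb E\,2^{-r-1}\le\mathbb E\frac1{|J|+1}\to0.$$
> So $r\to\infty$ in probability, and $\mathbb Ez^r\to0$ for every $z<1$.
>
> The paired quotas form a closed set. Proposition 5, Proposition 2 and (6) now give (10). ∎

Say that a rule *ignores refuted evidence* if it is unaffected by deleting the focal sets disjoint from $C$ and renormalizing. The three classical rules have this property.

**Corollary:** Let $F$ be Bayesian and ignore refuted evidence. Then $F$ is coherent with preferential policies if and only if
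$$F=\frac u{u+w}+\frac w{u+w}\,\mathbb E\Big[\Big(\frac v{1-z}\Big)^n\Big]$$
for a random $n\in\{1,2,\dots,\infty\}$ of fixed law. It is coherent with acceptance policies if and only if it is Dempster's rule.

Proof:
> For a coherent rule the hypothesis gives $G(v,z)=G(v/(1-z),0)$. Also $G_q(x,0)=x^n$, where $n$ is the first $t$ with $q_t\le t$ and $x^\infty=0$. Theorem 1 and Proposition 2 give the formula. Conversely, it is produced by the constant quota $q\equiv n$.
>
> In (10), the hypothesis reads $\sum_t\lambda_tz^{t-1}=\lambda_1/(1-z)^2$. Thus $\lambda_t=t\lambda_1$, and since $\lambda_t\le1$, all the $\lambda_t$ vanish. ∎

### 4.4 RULES WHICH ARE COHERENT WITH AGM REVISION

Under an order policy, a state is excluded from a kernel by one other state. This prevents a coherent rule from noticing whether a large focal set lies entirely inside the context. For AGM policies it gives a classification even without Bayes' rule.

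**Theorem 3:**

i) A Bayesian conditioning rule is coherent with order policies if and only if it is Dempster's rule. The same holds for AGM policies.

ii) An arbitrary conditioning rule is coherent with AGM policies if and only if there is a random quota with values in $\{1,\infty\}$ such that $F=\mathbb E\,G_q(u+v,z)$ when $w>0$, and $F=1$ when $w=0$.

Proof:
> Let $F$ be coherent with order policies. Give masses $u,v,z,w$ to $S,\{\alpha,\gamma\},\{\gamma\},\{\beta\}$, where $w>0$ and $S$ consists of $k\ge2$ further states. With probability $f(u,v,z)$, the state $\beta$ is dominated by a state of $S\cup\{\alpha\}$. It then remains dominated after deleting $s\in S$, for all but at most one $s$.
>
> Deleting $s$ from the context changes the type of $S$ from $a$ to $ac$. Averaging over $s$ gives $f(0,u+v,z)\ge(1-1/k)f(u,v,z)$. Let $k\to\infty$ and use Proposition 1 for the reverse inequality. We obtain
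> $$f(u,v,z)=G(u+v,z).\tag{12}$$
>
> i) If $F$ is Bayesian, (12) and (4) give $f(u,v,z)=f(u+v,0,z)=(u+v)/(1-z)$, which is Dempster's rule. Conversely, for $q\equiv1$, the policy (5) ranks each state by the first report containing it. So it is an AGM policy, and in particular an order policy.
>
> ii) For an AGM policy on the $N$-th test frame, list the states of $[N]$ that are strictly better than $0$, best first. Put $q_t=1$ if the $t$-th state exists and is the last of its rank in the list, and $q_t=\infty$ otherwise. Then $\rho_K=G_q$. The set $\{1,\infty\}^{\mathbb N}$ is closed, so Proposition 5 and (12) give necessity.
>
> Conversely, cut the sequence $Y_1,Y_2,\dots$ into blocks, after each $t$ with $q_t=1$. Rank each state by the first block in which it occurs, and put last the states that never occur. Almost surely some block meets $C$, and $A$ is accepted exactly when the first such block has no member meeting $C\setminus A$. If $w=0$, this has probability one. If $w>0$, an infinite block almost surely has such a member, so the probability is $G_q(u+v,z)$. ∎

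In summary, the three classes in the table admit strictly increasing families of Bayesian rules. The difference is visible on three states. Let $m(\{1,2\})=m(\{3\})=1/2$, and consider $Bel(\{1\}\mid\{1,3\})$. A Bayesian rule coherent with AGM revision must give $1/2$. Those coherent with acceptance functions give exactly the values in $[1/4,1/2]$. Those coherent with preferential inference give exactly the values in $[0,1/2]$.

## 5 CONDITIONING POSSIBILITY MEASURES

Possibility theory has conditioning rules of its own, which are not defined for all belief functions. Let $\pi:\Omega\to(0,1]$ have maximum 1, and let $\Pi(A)=\max_{\omega\in A}\pi(\omega)$. Let $*$ be a continuous triangular norm, that is, a continuous, commutative, associative and monotonic operation on $[0,1]$ with unit 1. Put
$$t\to s=\max\{r\in[0,1]:r*t\le s\}.$$
By continuity, $(t\to s)*t=s$ when $s\le t$. The least specific conditioning based on $*$ (see de Cooman, 1997) is
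$$\Pi(B\mid C)=\Pi(C)\to\Pi(B\cap C)$$
when $B\cap C\neq\emptyset$, and $\Pi(B\mid C)=0$ otherwise.

Coherence now means that, for every such $\pi$, the conditional necessity $1-\Pi(\bar A\mid C)$ is the probability that one random policy accepts $A$, in every nonempty context $C$. Equivalently, $\Pi(B\mid C)$ is the probability that $K(C)$ meets $B$.

We use the known fact that a triangular norm is a copula if and only if $r_2*t-r_1*t\le r_2-r_1$ for all $t$ and all $r_1\le r_2$ (Klement, Mesiar and Pap, 2000, Chapter 9).

**Theorem 4:** For strictly positive possibility distributions, conditioning by a continuous triangular norm $*$ is always coherent with order policies. Moreover, the following are equivalent:

i) it is coherent with AGM policies;

ii) it is coherent with acceptance policies;

iii) $*$ is a copula.

Proof:
> Draw $\xi$ uniformly in $(0,1)$, and let $\omega'$ dominate $\omega$ when $\xi*\pi(\omega')>\pi(\omega)$. Since $\xi*t\le t$, this is a strict partial order. When $B\cap C\ne\emptyset$, the kernel of $C$ meets $B$ exactly when $\xi*\Pi(C)\le\Pi(B\cap C)$. This has probability $\Pi(B\mid C)$, which proves the first claim. Clearly i) implies ii).
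>
> Assume ii). Take four states with possibilities $1\ge t\ge s_2\ge s_1>0$, and let $g_0,g_1,g_2,g_3$ be their values under the random acceptance function. The two-element contexts show that $g_0\ge g_1\ge g_2\ge g_3$ almost surely, and that states with possibilities $x\ge y$ are tied with probability $x\to y$. The event $g_0=g_2>g_3$ is contained in the event $g_1=g_2>g_3$. Therefore
> $$s_2-s_1\le(t\to s_2)-(t\to s_1).\tag{13}$$
> If $r_1*t<s_1<s_2<r_2*t$, then $r_1\le t\to s_1$ and $t\to s_2<r_2$, so $s_2-s_1\le r_2-r_1$. Letting $s_1$ and $s_2$ tend to the endpoints gives iii).
>
> Assume iii). Applying the Lipschitz condition to $r_i=t\to s_i$ gives (13) for all $0\le s_1\le s_2\le t$. Let $t'\ge t$ and $r=t'\to t$. Since $r*t'=t$, associativity gives $t\to s=r\to(t'\to s)$. Also $t'\to s_i\le r$. So (13), applied with $r$ in place of $t$, yields
> $$(t'\to s_2)-(t'\to s_1)\le(t\to s_2)-(t\to s_1).\tag{14}$$
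>
> Let $1=\pi_1>\dots>\pi_n$ be the values of $\pi$. Put $\varphi_{ij}=\pi_i\to\pi_j$ for $1\le i\le j\le n$, and $\varphi_{ij}=0$ if $i=0$ or $j=n+1$. For $1\le i\le j\le n$, define
> $$x_{ij}=\varphi_{ij}-\varphi_{i,j+1}-\varphi_{i-1,j}+\varphi_{i-1,j+1}.$$
> These numbers are nonnegative, by monotonicity of $\to$ in each argument if $i=1$ or $j=n$, and by (14) otherwise.
>
> Put a flow $x_{ij}$ on the arc from $i$ to $j+1$. The flow leaving node 1 is 1. For $2\le i\le n$, the flows entering and leaving node $i$ both telescope to $1-\varphi_{i-1,i}$. This unit flow on an acyclic graph is a mixture of paths from 1 to $n+1$. It thus defines a random partition of $\{1,\dots,n\}$ into intervals, in which $[i,j]$ is a block with probability $x_{ij}$.
>
> Levels $i\le j$ lie in the same block with probability $\sum_{h\le i,\ k\ge j}x_{hk}=\varphi_{ij}$. Rank the states by the blocks of their levels. When $B\cap C\ne\emptyset$, the kernel of $C$ meets $B$ exactly when the levels of $\Pi(C)$ and $\Pi(B\cap C)$ share a block. This has probability $\Pi(B\mid C)$, which proves i). ∎

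Thus conditioning by the minimum, by the product or by the Łukasiewicz norm is an average of AGM revisions. Conditioning by $\sqrt{\max(0,r^2+t^2-1)}$ is not even an average of context-tolerant acceptance functions.

## 6 CONCLUDING REMARKS

Requiring a confidence measure to be itself a context-tolerant acceptance function leaves only special priors. Requiring it to be an average of such functions admits every belief function, and restricts the conditioning rule instead. In this averaged sense, the results answer the closing question of Dubois and Prade (1995) for the rules considered here.

They also show how far the suspicion expressed there is justified. Acceptance functions do support Bayesian rules that possibility measures cannot, namely (10). But no such rule survives if refuted evidence must be ignored.

Dubois and Prade (1997) distinguish revision, associated with Dempster's rule, from focusing, associated with the Fagin–Halpern rule. Theorems 1 and 3 give this distinction an exact logical form. Among Bayesian rules, the first is the only average of AGM revisions, and the second is the most cautious average of preferential inferences.

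Two questions remain open. One is to remove the Bayesian assumption from Theorems 1 and 2, as Theorem 3 does for AGM policies. The other is to classify the rules coherent with (P2) alone. The geometric rule is among them: take as kernel the first $Y_t$ contained in $C$, or $C$ itself if there is none.
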